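# Superlinear lower bounds for restoring tridiagonal form after a rank one update

Claude

*Autonomous unpublished manuscript*

Let $M$ be an $n\times n$ symmetric tridiagonal matrix. In a study of trust region algorithms, Powell conjectured that, in general, $\mathcal O(n)$ Givens rotations cannot return $M+\phi\,\underline r\,\underline r^T$ to tridiagonal form. We prove the conjecture, allowing any planes, angles and cancellations, and any final tridiagonal matrix. For every $M$ with distinct eigenvalues, every $\phi\neq0$ and almost every $\underline r$, the number of rotations is at least a constant times $n\log\log n/\log\log\log n$ when $n$ is large. For almost every choice of all the data, the bound improves to a constant times $n\log n/\log\log n$. This second bound also holds for restoring any fixed band-width, and for making almost any symmetric quindiagonal or arrowhead matrix tridiagonal. Both bounds count the multiplications in any linear scheme that applies the exact transformation to a vector. Finally, some data require a constant times $n\log n$ rotations, even if the result may differ from a tridiagonal matrix by a small multiple of $1/n$.

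## 1. Introduction

A trust region iteration solves $(B_k+\lambda I)\,\underline d=-\underline g_k$ for several values of $\lambda$, where $B_k$ is a symmetric second derivative approximation. Each trial value costs only $\mathcal O(n)$ operations if one works with a tridiagonal matrix $M_k=\Omega_k^TB_k\Omega_k$, where $\Omega_k$ is orthogonal. Quasi-Newton methods change $B_k$ by one or two terms of rank one. Therefore Powell (1997) considered the following task. Given a symmetric tridiagonal matrix $M$, a number $\phi$ and a vector $\underline r\in\mathcal R^n$, find a product $\Omega$ of $m$ Givens rotations such that

$$\Omega^T(M+\phi\,\underline r\,\underline r^T)\,\Omega \tag{1.1}$$

is tridiagonal. Applying the rotations to $\Omega_k$ takes $\mathcal O(mn)$ operations, so $m=\mathcal O(n)$ would give $\mathcal O(n^2)$ work per iteration. He conjectured that this is impossible for general $M$, and he turned to wider bands, obtaining $\mathcal O(n^{7/3})$ and $\mathcal O(n^{11/5})$ operations per iteration.

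The evidence for the conjecture comes from restricted models. Powell gives an argument, not claimed to be rigorous, that $m$ is of magnitude $n^2$ if the rotations mix adjacent coordinates and no unexpected zeros occur. Stewart (1997) proves quadratic bounds for quindiagonal, arrowhead and cyclic tridiagonal matrices, in a graph model that excludes accidental cancellation. Such models leave open the possibility that well chosen angles make many elements vanish together.

Two difficulties arise when the restrictions are removed. Firstly, the data consist of only $3n$ numbers, so a count of parameters cannot give a superlinear bound. Secondly, the data do not determine $\Omega$. Its first column can be any unit vector, and it may depend on the data in any way. Further, an algorithm might use this freedom to keep the matrices $M_k$ in a special family that is easy to update. Our first theorem shows that no such strategy achieves $m=\mathcal O(n)$.

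A *linear scheme* for $\Omega$ is a finite sequence of steps that forms $\Omega\underline x$ from the components of a variable vector $\underline x$. Each step adds or subtracts two available quantities, or multiplies one of them by a complex constant. We let $\mu(\Omega)$ be the least number of multiplications in such a scheme. There is no charge for additions, for storage, or for finding the constants. A product of $m$ Givens rotations in arbitrary coordinate planes satisfies

$$m\ge\tfrac14\,\mu(\Omega). \tag{1.2}$$

All logarithms are to the base two.

**Theorem 1:** *There are absolute constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, let $M$ be any real symmetric $n\times n$ matrix with distinct eigenvalues, and let $\phi$ be real and nonzero. Let the components of $\underline r\in\mathcal R^n$ be algebraically independent over the field generated by $\phi$ and the elements of $M$. Then every orthogonal $\Omega$ that makes the matrix (1.1) tridiagonal satisfies*

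$$\mu(\Omega)\ \ge\ c\,n\,\frac{\log\log n}{\log\log\log n}. \tag{1.3}$$

The field in the theorem is countable, so the condition on $\underline r$ excludes only a set of measure zero. Moreover, a symmetric tridiagonal matrix with nonzero off-diagonal elements has distinct eigenvalues. Hence Powell's conjecture is true for every such matrix. When $M$ is general too, we obtain a larger bound, which also covers other band-widths and nonorthogonal transformations.

**Theorem 2:** *For each integer $s\ge1$ there is a constant $c_s>0$ such that the following holds for all sufficiently large $n$. Let $A$ be a real $n\times n$ matrix, and suppose that either*

*(a) $A=M+\phi\,\underline r\,\underline r^T$, where $M$ is symmetric of band-width $2s+1$, or*

*(b) $s=1$, and $A$ is a symmetric quindiagonal or arrowhead matrix.*

*Let the free parameters of this form of $A$ be algebraically independent over the rationals. Then every nonsingular $\Omega$ that gives $\Omega^{-1}A\,\Omega$ the band-width $2s+1$ satisfies*

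$$\mu(\Omega)\ \ge\ c_s\,n\,\frac{\log n}{\log\log n}. \tag{1.4}$$

These two theorems concern exact transformations. The third one shows that small errors do not remove the obstruction. Matrix norms are spectral norms unless we say otherwise.

**Theorem 3:** *There is a constant $c>0$ such that, for all sufficiently large $n$, some symmetric tridiagonal $M$ with $\|M\|\le2$ and some unit vector $\underline r$ have the following property. If $\Omega$ is a product of $m$ Givens rotations, and if*

$$\|\Omega^T(M+\underline r\,\underline r^T)\,\Omega-T\|\le c/n \tag{1.5}$$

*for some real symmetric tridiagonal $T$, then $m\ge c\,n\log n$.*

Section 2 presents the counting device for Theorems 1 and 2. It is a variant of the method of Shoup and Smolensky (1997), who consider the dimension of the span of products of matrix elements. Their bounds weaken as the depth of the scheme grows (see also Kumar and Volk, 2019). We use products of minors instead, minors being the basis of the lower bound of Morgenstern (1973). Theorem 3 employs the entropy inequality of Ailon (2013). Those works bound the cost of a prescribed matrix, whereas our main task is to cover every admissible $\Omega$. The three theorems are proved in Sections 3, 4 and 5, and their implications are discussed in Section 6.

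## 2. Products of minors

Let $K$ be a subfield of the complex numbers $\mathcal C$. Spans and dimensions in this section are over $K$. If $\mathcal U$ and $\mathcal V$ are linear spaces of numbers or of functions, then $\mathcal U\mathcal V$ is the span of the products of their elements, so $\dim\mathcal U\mathcal V\le\dim\mathcal U\,\dim\mathcal V$. Powers $\mathcal U^t$ are defined accordingly.

For a complex matrix $C$, let $[C]$ be the span of all its minors, including the empty minor $1$. Then $[C^T]=[C]$, and $[C]=K$ if the elements of $C$ are in $K$. The Cauchy–Binet formula and the Laplace expansion provide

$$[C_1C_2]\subset[C_1][C_2]\qquad\text{and}\qquad[C_1+C_2]\subset[C_1][C_2]. \tag{2.1}$$

**Lemma 1:** *Replace the constants of a linear scheme that has $\mu$ multiplications by separate variables $z_1,\ldots,z_\mu$, and let $\Omega(\underline z)$ be the resultant matrix. Every minor of $\Omega(\underline z)$ is a polynomial with integer coefficients, of degree at most one in each variable. Consequently, for every $\Omega$ and every positive integer $t$,*

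$$\log\dim[\Omega]^t\le\mu(\Omega)\log(t+1). \tag{2.2}$$

**Proof:** The elements of $\Omega(\underline z)$ are polynomials with integer coefficients. The quantity that is multiplied by $z_i$ is a linear form $\underline b^T\underline x$ that does not involve $z_i$. The outputs are linear in $\underline x$ and in the result of this multiplication, with coefficients that do not involve $z_i$. Therefore $\Omega(\underline z)=\Omega'+z_i\,\underline a\,\underline b^T$, where $\Omega'$, $\underline a$ and $\underline b$ are independent of $z_i$, so every minor has degree at most one in $z_i$. It follows that all products of $t$ minors are in the span of $(t+1)^\mu$ monomials. □

Our lower bounds on dimensions come from the following remark. Suppose that

$$\prod_{i\in S}\theta_i^{\,2^l}\in\mathcal U\qquad\text{for all }S\subset\{1,\ldots,q\}\text{ and }0\le l<t. \tag{2.3}$$

Then, by writing exponents in binary notation, we find that $\mathcal U^t$ contains all the monomials $\prod\theta_i^{e_i}$ with $0\le e_i<2^t$. If they are linearly independent, then $\log\dim\mathcal U^t\ge tq$.

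The next lemma, which is required in Section 4, applies this remark to matrices of low displacement rank.

**Lemma 2:** *Let $C$ have at most $n$ columns and rank at least $h$. Let $B$ be a square matrix with elements in $K$. Let $D=\mathrm{diag}(d_i)$, where the monomials $\prod d_i^{e_i}$, $0\le e_i<2^t$, are linearly independent over $K$. If $E=DC-CB$ has rank at most $\rho$, then*

$$\log\dim[C]^{2t}\ \ge\ t\,\{h-\rho\,2^t(1+2\log n)\}. \tag{2.4}$$

**Proof:** The vectors $\underline y$ that satisfy $EB^p\underline y=0$, $0\le p<2^t$, form a complex subspace of codimension $\kappa\le\rho\,2^t$. We may assume $\kappa<h$. Let the columns of $Y$ be a basis of this subspace, chosen so that all but $\kappa$ rows of $Y$ form a unit matrix. Apart from sign, every nonzero minor of $Y$ is a minor of the other $\kappa$ rows. If $Y$ has $j$ rows, there are $\binom j\kappa$ such minors, so $\dim[Y]\le n^\kappa$.

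Induction on $p$ gives $D^pCY=CB^pY$ for $0\le p\le2^t$. Further, $CY$ has a nonzero minor $\xi$ of order $q=h-\kappa$. Let $S$ be any subset of the row indices of this minor, and let $\Pi$ be the diagonal projection onto the coordinates in $S$. The corresponding minor of

$$(\Pi D^p+I-\Pi)\,CY=\Pi\,CB^pY+(I-\Pi)\,CY$$

is $\xi\prod_{i\in S}d_i^{\,p}$, and it belongs to $[C]^2[Y]^2$ by expression (2.1). Thus condition (2.3) holds for $\mathcal U=\xi^{-1}[C]^2[Y]^2$. Hence $t(h-\kappa)\le\log\dim[C]^{2t}+2t\kappa\log n$, which implies the bound (2.4). □

## 3. Updating any matrix with distinct eigenvalues

We prove Theorem 1 in this section. If $\mu(\Omega)$ is small, then the minors of the powers of the matrix (1.1) satisfy many polynomial relations. We will find that a family of tridiagonal matrices with $n$ degrees of freedom cannot satisfy so many.

Let $K$ be the algebraic closure in $\mathcal C$ of the field generated by $\phi$ and the elements of $M$. Put $A=M+\phi\,\underline r\,\underline r^T$ and $T_0=\Omega^TA\,\Omega$. Let $\lambda_i$ be the eigenvalues of $M$, and let $w_i$ be the components of $\underline r$ in an orthonormal basis of eigenvectors. This basis has elements in $K$, so the $w_i$ are algebraically independent over $K$. The identity

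$$\det(\lambda_iI-T_0)=-\phi\,w_i^2\prod_{j\ne i}(\lambda_i-\lambda_j),\qquad i=1,2,\ldots,n, \tag{3.1}$$

shows that the elements of $T_0$ have transcendence degree at least $n$ over $K$.

Let $T$ be a variable symmetric tridiagonal matrix, with diagonal elements $a_1,\ldots,a_n$ and off-diagonal elements $b_1,\ldots,b_{n-1}$, which we regard as coordinates in $K^{2n-1}$. By a *cone* we mean an irreducible algebraic set that is closed under multiplication by scalars. The homogeneous polynomials over $K$ that vanish at $T_0$ generate a prime ideal, which is contained in the ideal of all polynomials that vanish at $T_0$. Therefore their common zeros form a cone $Z$ with $\dim Z\ge n$.

We will use the following standard fact twice (Shafarevich, 1994, Chapter I). If a cone of dimension $d$ is intersected with $j$ hyperplanes through the origin, then the intersection is nonempty, and each of its irreducible components is a cone of dimension at least $d-j$.

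Put $P=\lfloor\sqrt n\rfloor$, and let $\mathcal U$ be the space of polynomials that is spanned by the minors of all the matrices

$$(T-\sigma I)^p,\qquad\sigma\in K,\quad1\le p\le P. \tag{3.2}$$

For $Y\subset K^{2n-1}$, let $h_t(Y)$ be the logarithm of the dimension of the space of restrictions of $\mathcal U^t$ to $Y$. We claim that, for large $n$,

$$h_t(Z)\le\mu(\Omega)\log(2t+1)+n,\qquad1\le t\le\log n. \tag{3.3}$$

Indeed, let $\mathcal W$ be the span of $1$ and the elements of $A,A^2,\ldots,A^P$, so $\dim\mathcal W\le n^3$. We have

$$(T_0-\sigma I)^p=\Omega^T\{(M-\sigma I)^p+E\}\,\Omega,$$

where $E$ has rank at most $p$ and has elements in $\mathcal W$. Thus $[E]\subset\mathcal W^P$. It follows from expression (2.1) that the values at $T_0$ of the polynomials in $\mathcal U^t$ belong to $[\Omega]^{2t}\,\mathcal W^{Pt}$, whose dimension is at most $(2t+1)^{\mu(\Omega)}n^{3Pt}$ by Lemma 1.

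Now $\mathcal U$ is unchanged when $T$ is scaled by a nonzero element of $K$. Therefore $\mathcal U^t$ is the direct sum of its homogeneous parts, and there are at most $tnP+1$ of them. A homogeneous polynomial that vanishes at $T_0$ vanishes on $Z$. Hence $h_t(Z)$ exceeds $\mu(\Omega)\log(2t+1)$ by at most $3Pt\log n+\log(tnP+1)$, which establishes the claim.

In order to bound $h_t(Z)$ from below, we break $T$ into small blocks. Put

$$L=\lfloor(\log n)^{1/3}\rfloor,$$

and let $Y$ be an irreducible component of the part of $Z$ on which $b_L=b_{2L}=\cdots=0$. Then $Y$ is a cone, and it satisfies

$$\dim Y\ge n-n/L\qquad\text{and}\qquad h_t(Y)\le h_t(Z). \tag{3.4}$$

We split $T$ at every $b_i$ that vanishes identically on $Y$. This gives diagonal blocks $T_1,\ldots,T_\nu$, of orders at most $L$, whose elements we regard as members of the function field of $Y$. Let $F_0=K$, and let $F_i$ be the field generated over $K$ by the coefficients of the characteristic polynomials of $T_1,\ldots,T_i$. Let $e$ be the transcendence degree of $F_\nu$ over $K$. There are two cases.

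*The case $e>n/L$.* Each extension $F_i/F_{i-1}$ has transcendence degree at most $L$, so this degree is positive for at least $n/L^2$ values of $i$. For each such $i$, polynomial interpolation shows that

$$\theta_i=\det(T_i-\sigma I)$$

is algebraic over $F_{i-1}$ for at most $L$ values of $\sigma\in K$. We pick a $\sigma$ that avoids all these values. Then these functions $\theta_i$ are algebraically independent over $K$.

On $Y$, the principal minor of $(T-\sigma I)^p$ that belongs to a set $S$ of blocks is $\prod_{i\in S}\theta_i^{\,p}$. Thus condition (2.3) holds with $t=\lfloor\log P\rfloor$, and we deduce $h_t(Y)\ge tn/L^2$. It follows from expressions (3.3) and (3.4) that $\mu(\Omega)$ is at least a constant times $n(\log n)^{1/3}/\log\log n$, which is more than we require.

*The case $e\le n/L$.* Now the eigenvalues have little freedom on $Y$, and we show that the first halves of the blocks have much freedom instead. Consider a block $T_i$ of order $\ell$. Numbering from the top of the block for the moment, we list its elements in the order $a_1,b_1,a_2,b_2,\ldots,a_\ell$, and we call the first $\ell-1$ terms of the list the *leading* elements.

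All the elements of the block are algebraic over the field generated by $F_\nu$ and the leading elements. This assertion is an algebraic form of a theorem of Hochstadt (1979), and it has the following short proof. By expanding the moments $\beta_j=(T_i^{\,j})_{11}$ as sums over paths, we find

$$\beta_{2j-1}=(b_1\cdots b_{j-1})^2a_j+\cdots,\qquad\beta_{2j}=(b_1\cdots b_{j-1})^2b_j^2+\cdots, \tag{3.5}$$

where the omitted terms are polynomials in the elements that precede $a_j$ and $b_j$, respectively, in the list. Thus $\beta_0,\ldots,\beta_{\ell-1}$ are polynomials in the leading elements. The Cayley–Hamilton theorem then puts all the moments in the stated field. The off-diagonal elements of the block are nonzero in the function field, so the assertion follows from equations (3.5) by induction along the list.

Therefore the leading elements of all the blocks have transcendence degree at least $\dim Y-e\ge n-2n/L$. There are only $n-\nu$ of them, which gives

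$$\nu\le2n/L. \tag{3.6}$$

Let $Y'$ be the Zariski closure of the projection of $Y$ onto the leading coordinates. It is a cone of dimension at least $n-2n/L$. At most $n/2$ of the leading elements are off-diagonal. Hence $Y'$ contains a cone $Y''$ on which all the leading off-diagonal elements vanish, and which satisfies

$$\dim Y''\ge n/2-2n/L. \tag{3.7}$$

We return to the global numbering, and we put $t=\lfloor\frac12\log L\rfloor$ and $Q=2^t\le\sqrt L$. An index $i$ is called *inner* if $i+Q$ belongs to the same block as $i$ and if $a_{i+Q}$ is a leading element. At most $Q\nu\le2n/\sqrt L$ leading diagonal elements have indices that are not inner. Therefore, for large $n$, there is a set $\mathcal I$ of at least $n/3$ inner indices such that the coordinates $a_i$, $i\in\mathcal I$, are algebraically independent on $Y''$.

Let $\widetilde T$ be obtained from $T$ by setting every element that is not leading to zero. If $i$ is inner and $p\le Q$, then the $i$-th rows of $T^p$ and $\widetilde T^p$ agree on $Y$, because a path of $p$ steps from $i$ within its block meets only leading elements. Consider the polynomials

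$$\prod_{l=0}^{t-1}\det\big(\widetilde T^{\,2^l}\big)_{S_l,S_l},\qquad S_0,\ldots,S_{t-1}\subset\mathcal I. \tag{3.8}$$

They agree on $Y$ with members of $\mathcal U^t$, and they depend only on the leading coordinates. On $Y''$ the matrix $\widetilde T$ is diagonal, so there they become $2^{t|\mathcal I|}$ different monomials in the $a_i$, $i\in\mathcal I$. Thus they are linearly independent on $Y''$, hence on $Y'$, and hence on $Y$, since the projection of $Y$ is dense in $Y'$.

We conclude that $h_t(Y)\ge tn/3$, so expressions (3.3) and (3.4) give

$$\mu(\Omega)\ge\frac{(t/3-1)\,n}{\log(2t+1)}.$$

Because $t=\frac16\log\log n+\mathcal O(1)$, the bound (1.3) holds in this case too. The proof of Theorem 1 is complete. □

## 4. General band matrices

The proof of Theorem 2 treats one special matrix first, and then transfers the conclusion to general data. The transfer involves limits in which $\Omega$ may be unbounded, so we work with the spaces that are spanned by its leading columns.

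A *flag* in $\mathcal C^n$ is a chain of subspaces $V_0\subset V_1\subset\cdots\subset V_n$ with $\dim V_j=j$. If $\Omega^{-1}A\,\Omega$ has band-width $2s+1$, and if $V_j$ is spanned by the first $j$ columns of $\Omega$, then

$$A\,V_j\subset V_{j+s},\qquad0\le j\le n-s. \tag{4.1}$$

The Plücker coordinates of a subspace $V$ are the maximal minors of a matrix whose columns are a basis of $V$. They are unique apart from a common factor. We let $g_t(V)$ be the logarithm of the dimension, over the rationals, of the span of the products of $t$ of these coordinates.

Our special matrix is the positive definite $k\times k$ matrix

$$A_0=D+\underline u\,\underline u^T,\qquad\underline u=(1,\ldots,1)^T,\qquad D=\mathrm{diag}(d_1,\ldots,d_k), \tag{4.2}$$

where $d_i$ is the positive $k$-th root of the $i$-th prime. By a theorem of Besicovitch (1940), the monomials $\prod d_i^{e_i}$, $0\le e_i<k$, are linearly independent over the rationals. Throughout this section we set $t=\lfloor\log k-2\log\log k\rfloor$.

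**Lemma 3:** *Let $s$ be fixed and let $k$ be sufficiently large. Every flag in $\mathcal C^k$ that satisfies $A_0W_j\subset W_{j+s}$, $0\le j\le k-s$, has a member with $g_{2t}(W_j)\ge tk/(2s+4)$.*

**Proof:** For each $j$, choose a set $S_j$ of $j$ coordinates onto which $W_j$ projects bijectively. Let $C_j$ be the matrix that gives the other coordinates of a vector in $W_j$ in terms of these ones. Apart from signs, the minors of $C_j$ are the Plücker coordinates of $W_j$. Put $h=\lfloor k/(2s+3)\rfloor$. We show first that some $C_j$ has rank at least $h$.

If the rank of $C_h$ is less than $h$, then $W_h$ contains a nonzero vector $\underline y$ whose components outside $S_h$ are zero. The $d_i$ are distinct, so $\underline u^TD^p\underline y\ne0$ for some integer $p$ in $[0,h-1]$, and we take the least such $p$. Then $A_0^p\,\underline y=D^p\underline y$, and induction provides

$$A_0^{\,p+1+l}\,\underline y=D^{\,p+1+l}\,\underline y+f_l(D)\,\underline u,\qquad l=0,1,\ldots,h-1, \tag{4.3}$$

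where $f_l$ is a polynomial of degree exactly $l$. These $h$ vectors belong to $W_j$ for $j=(2s+1)h$. At least $h$ indices $i$ lie outside $S_h\cup S_j$, and for them the $i$-th component of the vector (4.3) is $f_l(d_i)$. Therefore the vectors remain linearly independent when the coordinates in $S_j$ are deleted, so $C_j$ has rank at least $h$.

Take any $j$ for which $C=C_j$ has rank at least $h$. Let $D_1$ and $D_2$ be the parts of $D$ that belong to $S_j$ and to its complement. The subspace $W_j+DW_j$ has dimension at most $j+s+1$. Moreover, $D$ maps the vector $(\underline x,C\underline x)$ of $W_j$ to a vector that is congruent to $(0,(D_2C-CD_1)\underline x)$ modulo $W_j$. Hence the rank of $D_2C-CD_1$ is at most $s+1$.

Let $K$ be the field generated by the elements of $D_1$. Because $2^t\le k$, the theorem of Besicovitch shows that $D_2$ satisfies the independence condition of Lemma 2. The dimension of a span over the rationals is no less than the dimension of the span of the same numbers over $K$. Therefore

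$$g_{2t}(W_j)\ge t\,\{h-(s+1)\,2^t(1+2\log k)\}.$$

The result now follows from $2^t\le k/(\log k)^2$. □

We turn to the matrices $A$ and $\Omega$ of Theorem 2. We set $k=n$ in case (a), $k=n-1$ for arrowhead matrices, and $k=\lfloor n/2\rfloor$ for quindiagonal matrices. The algebraic independence of the parameters implies that $A$ is nonsingular. When $R=A^{-1}$, condition (4.1) is equivalent to

$$\dim(V_j+R\,V_{j+s})\le j+s,\qquad0\le j\le n-s. \tag{4.4}$$

This form of the condition is meaningful for singular $R$ too.

Take a scheme for $\Omega$ that has $\mu(\Omega)$ multiplications, and form $\Omega(\underline z)$ as in Lemma 1. For each $j$, consider the homogeneous equations of degree $2t$, with rational coefficients, that are satisfied identically in $\underline z$ by the maximal minors of the first $j$ columns of $\Omega(\underline z)$. Let $\mathcal F$ be the set of flags such that, for every $j$, the Plücker coordinates of $V_j$ satisfy these equations. Then $\mathcal F$ contains the flag of $\Omega$. By Lemma 1, the equations have codimension at most $(2t+1)^{\mu(\Omega)}$ in the space of rational forms of degree $2t$. Hence every member of every flag in $\mathcal F$ has the property

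$$g_{2t}(V_j)\le\mu(\Omega)\log(2t+1). \tag{4.5}$$

Let $\mathcal E$ be the set of complex matrices $R$ such that condition (4.4) holds for some flag in $\mathcal F$. The flags form a projective variety, and both membership of $\mathcal F$ and condition (4.4) are closed algebraic conditions with rational coefficients. Therefore, by the main theorem of elimination theory, $\mathcal E$ is the set of common zeros of some polynomials with rational coefficients.

Now $\mathcal E$ contains $A^{-1}$, and the parameters of $A$ are algebraically independent. It follows that $\mathcal E$ contains the inverse of every nonsingular matrix of the same form as $A$, and all limits of such inverses.

In case (a), the matrix $A_0$ has this form. Thus some flag in $\mathcal F$ satisfies the hypothesis of Lemma 3, and inequality (4.5) gives

$$\mu(\Omega)\ \ge\ \frac{t\,k}{(2s+4)\log(2t+1)}, \tag{4.6}$$

which implies the bound (1.4).

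In case (b) we use the limit

$$\begin{pmatrix}D&\omega\,U^T\\ \omega\,U&-\omega^2\Sigma\end{pmatrix}^{-1}\ \longrightarrow\ \begin{pmatrix}(D+U^T\Sigma^{-1}U)^{-1}&0\\0&0\end{pmatrix},\qquad\omega\to\infty, \tag{4.7}$$

where $\Sigma$ is positive definite. The choice $U=\underline u^T$ and $\Sigma=1$ gives an arrowhead matrix, with $D+U^T\Sigma^{-1}U=A_0$.

For the quindiagonal case, we take $U=I$, and we let $\Sigma$ be the tridiagonal matrix of the quadratic form $x_1^2+\tau\sum_{i=1}^{k-1}(x_{i+1}-x_i)^2$. Interleaving the two groups of coordinates gives the band-width five, and we append the diagonal element $\omega$ if $n$ is odd. The elements of $\Sigma^{-1}$ are $1+(\min[i,j]-1)/\tau$, so $\Sigma^{-1}\to\underline u\,\underline u^T$ as $\tau\to\infty$.

In both cases, therefore, $\mathcal E$ contains a matrix $R_0$ that acts as $A_0^{-1}$ on a coordinate subspace $F$ of dimension $k$, and that is zero elsewhere. Let $\{V_j\}$ be a flag in $\mathcal F$ that satisfies condition (4.4) with $R=R_0$ and $s=1$, and put $W_j=V_j\cap F$. The quotient $(W_j+A_0^{-1}W_{j+1})/W_j$ embeds in $(V_j+R_0V_{j+1})/V_j$, so its dimension is at most one. Whenever $W_{j+1}\ne W_j$, the space $A_0^{-1}W_{j+1}$ has dimension $\dim W_j+1$, and we deduce $A_0W_j\subset W_{j+1}$. Thus the distinct spaces $W_j$ form a flag in $F$ to which Lemma 3 applies.

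It remains to note that $g_{2t}(W_j)\le g_{2t}(V_j)$. Indeed, extend a basis of $W_j$ to a basis of $V_j$. The added vectors have linearly independent components outside $F$, so they have a nonzero maximal minor in some of those rows. By adjoining these rows to the rows of any maximal minor of the basis of $W_j$, we see that the Plücker coordinates of $W_j$ are among those of $V_j$, apart from signs and a common nonzero factor. Therefore inequality (4.6) holds in case (b) too, and Theorem 2 is proved. □

## 5. Approximate tridiagonal forms

The matrix that proves Theorem 3 has many double eigenvalues with random eigenspaces. We will find that any nearly tridiagonal form reveals some information about each of these spaces, and that a short product of rotations cannot carry enough of this information. We fix

$$\varepsilon=10^{-5}\qquad\text{and}\qquad c=\varepsilon^4/16,$$

and we assume that $n$ is large.

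Let $k=\lfloor n/3\rfloor$, and let $J$ be the $k\times k$ tridiagonal matrix with zero diagonal and unit off-diagonal elements. Its eigenvalues are $\lambda_a=2\cos\theta_a$, where $\theta_a=a\pi/(k+1)$, $a=1,\ldots,k$. The $p$-th component of its $a$-th unit eigenvector is $\{2/(k+1)\}^{1/2}\sin p\theta_a$, and we call the first component $\gamma_a$. Put

$$M=J\oplus J\oplus J\oplus2I_{n-3k}\qquad\text{and}\qquad\underline r=\sum_{a=1}^k\gamma_a\,U_a\,\underline z_a, \tag{5.1}$$

where the columns of the $n\times3$ matrix $U_a$ are the three copies of the $a$-th eigenvector of $J$. The $\underline z_a$ are unit vectors in $\mathcal R^3$ that will be chosen at random. We have $\|M\|\le2$ and $\|\underline r\|=1$.

The span of the vectors $U_a\underline z_a$ is invariant under $A=M+\underline r\,\underline r^T$. On this space $A$ is similar to $J+\underline e_1\underline e_1^T$, whose eigenvalues are $2\cos\psi_b$, where $\psi_b=(2b-1)\pi/(2k+1)$, $b=1,\ldots,k$. Further, $U_a\underline x$ is an eigenvector with eigenvalue $\lambda_a$ whenever $\underline x$ is nonzero and orthogonal to $\underline z_a$. Any remaining eigenvalues equal $2$.

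Let $\mathcal M$ be the set of indices $a$ with $\frac14\le a/(k+1)\le\frac34$, so $|\mathcal M|\ge n/7$. For $a\in\mathcal M$, the identity

$$(k+\tfrac12)(\theta_a-\psi_b)/\pi=a-b+\tfrac12-a/(2k+2)$$

gives $|\theta_a-\psi_b|\ge\pi/(8k+4)$. The other angles $\theta_{a'}$ and the angle zero are at least as far from $\theta_a$. Hence $\lambda_a$ is an eigenvalue of $A$ of multiplicity exactly two, and its distance from the other eigenvalues is at least

$$4\sin(\pi/8)/(8k+4)\ \ge\ 1/(3n). \tag{5.2}$$

For an orthogonal matrix $\Omega$ with columns $\underline\omega_l$, we define the $3\times3$ matrices

$$G_a(j)=\sum_{l\le j}(U_a^T\underline\omega_l)(U_a^T\underline\omega_l)^T,\qquad j=0,1,\ldots,n, \tag{5.3}$$

which increase from zero to $I$ in the positive semidefinite ordering.

**Lemma 4:** *If condition (1.5) holds and $a\in\mathcal M$, then there exist an index $j$ and unit vectors $\underline x,\underline y\in\mathcal R^3$, both orthogonal to $\underline z_a$, such that*

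$$\underline x^TG_a(j)\,\underline x\ge1-\varepsilon\qquad\text{and}\qquad\underline y^TG_a(j)\,\underline y\le\varepsilon. \tag{5.4}$$

**Proof:** Let the columns of the $3\times2$ matrix $N$ be an orthonormal basis of the plane that is orthogonal to $\underline z_a$. Put $Y=\Omega^TU_aN$ and $F_j=N^TG_a(j)N$. Then $YY^T$ is the spectral projection of $\Omega^TA\,\Omega$ for $\lambda_a$. Let $\eta=\sqrt c/n$. Conditions (1.5) and (5.2) and the resolvent identity give

$$\big\|\,\mathrm i\eta\,\{T-(\lambda_a-\mathrm i\eta)I\}^{-1}-YY^T\big\|\le\frac{c}{n\eta}+3n\eta=\varepsilon^2. \tag{5.5}$$

In the inverse of a nonsingular tridiagonal matrix, the submatrix with rows $j,\ldots,n$ and columns $1,\ldots,j$ has rank at most one, which is condition (4.4) for the coordinate flag. Therefore the corresponding submatrix of $YY^T$ has its second singular value at most $\varepsilon^2$, and its first one is at most one. The square of their product is

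$$\det F_j\ \det(I-F_{j-1})\le\varepsilon^4,\qquad j=1,\ldots,n. \tag{5.6}$$

Let $j$ be the greatest index with $\det F_j\le\varepsilon^2$. It exists and is less than $n$, because $F_0=0$ and $F_n=I$. Inequality (5.6) for $j+1$ implies $\det(I-F_j)\le\varepsilon^2$. Thus both $F_j$ and $I-F_j$ have an eigenvalue that is at most $\varepsilon$, which gives the required vectors. □

Next we show that a short product of rotations allows a brief description of the matrices (5.3), using the sampling argument of Maurey (see Pisier, 1981). Put $q=\lceil n^{2/3}\rceil$. A *sketch* is a list of $q$ pairs $(l_i,\underline v_i)$, where $1\le l_i\le n$, and where $\underline v_i\in[-1,1]^n$ has at most $n^{1/4}$ nonzero components, all of them multiples of $1/n$. The logarithm of the number of sketches is $\mathcal O(n^{11/12}\log n)$. Each sketch defines the positive semidefinite matrices

$$\widehat G_a(j)=\frac nq\sum_{i:\ l_i\le j}(U_a^T\underline v_i)(U_a^T\underline v_i)^T. \tag{5.7}$$

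We let $j_a$ be the least index that minimizes $|\mathrm{tr}\,\widehat G_a(j)-\frac32|$. These definitions do not involve the vectors $\underline z_a$.

**Lemma 5:** *If $\Omega$ is a product of $m<c\,n\log n$ Givens rotations, then there is a sketch such that, for at least half of the indices $a\in\mathcal M$,*

$$\max_j\|\widehat G_a(j)-G_a(j)\|\le2\varepsilon\qquad\text{and}\qquad|\mathrm{tr}\,\widehat G_a(j_a)-\tfrac32|\le4\varepsilon. \tag{5.8}$$

**Proof:** We use the inequality of Ailon (2013),

$$\sum_{i,l}\Omega_{il}^2\,\log(1/\Omega_{il}^2)\le2m. \tag{5.9}$$

Its proof is that a rotation of two rows preserves, in each column, the sum $w$ of the two squares that it affects. It alters the contribution of that column by at most $w$, and these numbers $w$ add up to two.

It follows that the elements with $\Omega_{il}^2<n^{-1/4}$ have a sum of squares of at most $8cn$. We set them to zero, and we round the others towards zero to multiples of $1/n$. This gives a matrix $\widetilde\Omega$ that satisfies $\|\Omega-\widetilde\Omega\|_F^2\le9cn$ in the Frobenius norm. Each of its columns $\widetilde{\underline\omega}_l$ has length at most one and at most $n^{1/4}$ nonzero components. Therefore

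$$\|U_a^T\widetilde{\underline\omega}_l\|^2\le\frac2{k+1}\,\|\widetilde{\underline\omega}_l\|_1^2\le6\,n^{-3/4}. \tag{5.10}$$

Define $\widetilde G_a(j)$ by using $\widetilde\Omega$ in formula (5.3), and put $\xi_a=\|U_a^T(\Omega-\widetilde\Omega)\|_F$. Then $\sum_a\xi_a^2\le9cn$, so $\xi_a>\varepsilon/3$ occurs for at most $81cn/\varepsilon^2<n/14$ indices. For the other indices, which include at least half of $\mathcal M$, we have

$$\|\widetilde G_a(j)-G_a(j)\|\le2\xi_a+\xi_a^2\le\varepsilon,\qquad j=0,1,\ldots,n.$$

Further, for these indices the trace of $\widetilde G_a(j)$ rises from zero to at least $3-3\varepsilon$, in steps that are at most $\varepsilon$ by inequality (5.10). Thus it is within $\varepsilon$ of $\frac32$ for some $j$.

Now draw $l_1,\ldots,l_q$ independently and uniformly, and put $\underline v_i=\widetilde{\underline\omega}_{l_i}$. Each element of $\widehat G_a(j)$ is an average of $q$ independent variables of modulus at most $6n^{1/4}$, and its mean is the corresponding element of $\widetilde G_a(j)$. By the inequality of Hoeffding (1963), a deviation of more than $\varepsilon/3$ has probability at most $2\exp(-\varepsilon^2n^{1/6}/648)$. There are only $\mathcal O(n^2)$ elements altogether. Hence some sketch satisfies $\|\widehat G_a(j)-\widetilde G_a(j)\|\le\varepsilon$ for all $a$ and $j$, and it has the properties (5.8). □

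Suppose that condition (1.5) holds with $m<c\,n\log n$, and let $a\in\mathcal M$ satisfy the conditions (5.8). Let $\sigma_1\ge\sigma_2\ge\sigma_3\ge0$ be the eigenvalues of $\widehat G=\widehat G_a(j_a)$, so $\sigma_1\le1+2\varepsilon$. Let $\underline p_a$ and $\underline q_a$ be unit eigenvectors for $\sigma_1$ and $\sigma_3$, chosen by a rule that depends only on the sketch and on $a$. We take $j$, $\underline x$ and $\underline y$ from Lemma 4, and we use the monotonicity of $G_a$.

If $j\le j_a$, then $\underline x^T\widehat G\,\underline x\ge1-3\varepsilon$. Thus $\sigma_1\ge1-3\varepsilon$, and the trace condition gives $\sigma_2\le\frac12+7\varepsilon$. The angle $\alpha$ between $\underline x$ and $\underline p_a$ satisfies $(\sigma_1-\sigma_2)\sin^2\alpha\le5\varepsilon$, so $\sin^2\alpha\le20\varepsilon$.

If $j>j_a$, then $\underline y^T\widehat G\,\underline y\le3\varepsilon$. Thus $\sigma_3\le3\varepsilon$ and $\sigma_2\ge\frac12-9\varepsilon$. The angle $\alpha$ between $\underline y$ and $\underline q_a$ satisfies $\sigma_2\sin^2\alpha\le3\varepsilon$, so again $\sin^2\alpha\le20\varepsilon$.

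Because $\underline z_a$ is orthogonal to $\underline x$ and to $\underline y$, both cases provide

$$\min\big[\,|\underline z_a^T\underline p_a|,\ |\underline z_a^T\underline q_a|\,\big]\le\sqrt{20\varepsilon}. \tag{5.11}$$

Finally, let the vectors $\underline z_a$ be independent and uniformly distributed on the unit sphere. The component of such a vector in a fixed direction is uniform on $[-1,1]$. Therefore, for a fixed sketch, the events (5.11) are independent, and each has probability at most $2\sqrt{20\varepsilon}<1/16$. The probability that they occur for at least half of $\mathcal M$ is at most

$$2^{|\mathcal M|}\,16^{-|\mathcal M|/2}\le2^{-n/7}.$$

There are only $2^{o(n)}$ sketches. Hence, with probability at least $1-2^{-n/8}$, no sketch has this property, and then no product of fewer than $c\,n\log n$ rotations achieves condition (1.5). Theorem 3 is proved. □

## 6. Conclusions

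Theorem 1 applies to every iteration of a sequence of updates. Let $B_1$ have distinct eigenvalues, and let $B_{k+1}=B_k\pm\underline r_k\underline r_k^T$, where $\underline r_k$ is drawn from a probability density after $\Omega_k$ has been chosen. With probability one, $\Omega_k^T\underline r_k$ satisfies the condition of the theorem for $M=M_k$. Further, $B_{k+1}$ has distinct eigenvalues too, because its discriminant is a polynomial in $\underline r_k$ that is nonzero at the origin. Thus the bound (1.3) holds for every $k$, however the tridiagonal matrices are selected. In particular, a method that keeps $M_k$ tridiagonal, and that applies its rotations one at a time to the stored matrix $\Omega_k$, cannot achieve $\mathcal O(n^2)$ work per iteration, even on average.

Our results concern the transformation $\Omega$ itself. They are not lower bounds on other ways of calculating $M_{k+1}$, of representing $\Omega_{k+1}$, or of solving the trust region subproblem. They are also asymptotic, and the constants in Theorems 1 and 3 are too small to be relevant to practical values of $n$.

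We have proved that $\mathcal O(n)$ rotations are insufficient, but we make no claim that our bounds are sharp, or that the quadratic growth in the models of Powell and Stewart persists for unrestricted rotations. Moreover, we have not extended Theorem 1 to wider bands. Its proof depends on the fact that a tridiagonal block of order $\ell$ has only $\ell-1$ degrees of freedom once its eigenvalues are fixed, while the update supplies $n$ of them. For wider bands, Theorem 2 covers general data, but it does not exclude a special family of matrices that is cheaper to update.

## References

N. Ailon (2013), "A lower bound for Fourier transform computation in a linear model over 2×2 unitary gates using matrix entropy", arXiv:1305.4745.

A.S. Besicovitch (1940), "On the linear independence of fractional powers of integers", *J. London Math. Soc.*, Vol. 15, pp. 3–6.

H. Hochstadt (1979), "On the construction of a Jacobi matrix from mixed given data", *Linear Algebra Appl.*, Vol. 28, pp. 113–115.

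W. Hoeffding (1963), "Probability inequalities for sums of bounded random variables", *J. Amer. Statist. Assoc.*, Vol. 58, pp. 13–30.

M. Kumar and B.L. Volk (2019), "Lower bounds for matrix factorization", arXiv:1904.01182.

J. Morgenstern (1973), "Note on a lower bound of the linear complexity of the fast Fourier transform", *J. ACM*, Vol. 20, pp. 305–306.

G. Pisier (1981), "Remarques sur un résultat non publié de B. Maurey", *Séminaire d'Analyse Fonctionnelle 1980–1981*, Exposé 5, École Polytechnique (Palaiseau).

M.J.D. Powell (1997), "The use of band matrices for second derivative approximations in trust region algorithms", Report DAMTP 1997/NA12, University of Cambridge.

I.R. Shafarevich (1994), *Basic Algebraic Geometry 1*, second edition, Springer–Verlag (Berlin).

V. Shoup and R. Smolensky (1997), "Lower bounds for polynomial evaluation and interpolation problems", *Comput. Complexity*, Vol. 6, pp. 301–311.

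D.E. Stewart (1997), "A graph-theoretic model of symmetric Givens operations and its implications", *Linear Algebra Appl.*, Vol. 257, pp. 311–320.
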